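# Exact Simultaneous Edge-Connectivity Augmentation of Two Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G_1$ and $G_2$ be undirected networks with nonnegative integer weights on a common vertex set, and let $k_1,k_2\ge 2$ be integers. We look for a smallest set of new edges that makes each $G_i$ $k_i$-edge-connected. Jordán solved this problem when both targets are even, and came within one edge of the optimum otherwise. We solve it exactly for all parities in strongly polynomial time, also with nonnegative vertex costs and upper bounds on the degrees. The exponent is large, because solutions with at most 24 edges are found by enumeration. The algorithm rests on a splitting theorem: an integer vector of even sum at least 38 that lies in the degree polyhedra of both networks is realized by a common augmentation, provided that no inequality of an explicit type, defined by two crossing cuts, is tight. For three networks the problem is NP-hard.

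## 1 Introduction

Let $V$ be a set of $n\ge2$ vertices. A *network* $G$ on $V$ is an undirected graph with nonnegative integer edge weights. An edge of weight $j$ is regarded as $j$ parallel edges. For disjoint $X,Y\subseteq V$, let $f_G(X,Y)$ be the number of edges between $X$ and $Y$, and let $f_G(X)=f_G(X,V-X)$. Sets $X$ and $Y$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all nonempty. For a vector $t$ on $V$ we write $t(X)=\sum_{v\in X}t(v)$.

Let $G_1,G_2$ be networks on $V$, and let $k_1,k_2\ge2$ be integers. A multiset $F$ of edges is a *common augmentation* if $G_i+F$ is $k_i$-edge-connected for $i=1,2$. For convenience we allow loops, which count twice in the degree and can be discarded at the end. Given costs $\omega(v)\ge0$ and bounds $d(v)\in\mathbb Z_+\cup\{\infty\}$, we study the following problem.

$$\textbf{Problem 1:}\quad\begin{array}{ll}\text{minimize}&\sum_{v\in V}\omega(v)\deg_F(v)\\ \text{subject to}&F\text{ is a common augmentation},\\ &\deg_F(v)\le d(v)\quad\text{for all }v\in V.\end{array}$$

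The case $\omega\equiv1$, $d\equiv\infty$ asks for the minimum size $opt$ of a common augmentation. The degree vector $t$ of a common augmentation satisfies

$$t(X)\ge k_i-f_{G_i}(X)\qquad\text{for all }\emptyset\ne X\subsetneq V,\quad i=1,2.$$

We call any such $t\in\mathbb Z_+^V$ a *cover*, and denote by $\alpha$ the minimum of $t(V)$ over all covers. Thus $opt\ge\lceil\alpha/2\rceil$.

For one network, the minimum size was found by Watanabe and Nakamura [14]. In that case the splitting theorem of Lovász [10] shows that every cover of even sum is realized by an augmentation [5, 6]. Nagamochi and Ibaraki [12] proved that the polyhedron of such vectors is described by a laminar family, for every submodular and posi-modular system. They also observed that two laminar descriptions can be combined in one minimum cost flow problem. Optimizing over the covers of two networks is therefore easy. The difficulty is that a cover need not be realized by the *same* edges in both networks.

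Jordán [8] introduced the simultaneous problem. He proved that $opt=\lceil\alpha/2\rceil$ if $k_1$ and $k_2$ are even, and that $opt\le\lceil\alpha/2\rceil+1$ in general, with polynomial algorithms. To our knowledge, the exact problem with an odd target has remained open. Exact results on covering two functions are known when hyperedges may be added and the two maximum demands agree [3, 4], and for supermodular functions of partitions [7]. They do not apply to Problem 1.

Two examples show what can go wrong. They are adapted from the obstacles found by Bang-Jensen, Gabow, Jordán and Szigeti [1] for one network under a partition constraint.

* Let $G_1$ be the path $1,2,3,4$ with all weights $\kappa\ge1$, and let $k_1=2\kappa+1$. Let $G_2$ consist of the edges $13$ and $24$, each of weight $k_2=\kappa+2$. Then $\alpha=2(\kappa+2)$. With $\kappa+2$ new edges, $G_1$ needs an edge $13$, while $G_2$ cannot afford one.
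* Let $G_1$ be a 6-cycle with $k_1=3$. Let $G_2$ consist of its three long diagonals, each of weight $k_2=2$. Then $\alpha=6$, but three edges do not suffice.

To describe the first phenomenon, define

$$\beta_i=\max\{2k_i-f_{G_i}(X)-f_{G_i}(Y)\mid X\text{ and }Y\text{ cross}\}$$

if $k_i$ is odd. Put $\beta_i=-\infty$ if $k_i$ is even or $n\le3$. We shall see that every cover satisfies $t(V)\ge2\beta_i$.

In this paper, we prove that every cover with $t(V)=2\gamma$, where $\gamma\ge19$ is an integer and $\gamma>\max\{\beta_1,\beta_2\}$, is the degree vector of a common augmentation (Theorem 1). The first example shows that the condition on $\beta_i$ cannot be dropped, and the second that some lower bound on $\gamma$ is needed. We then show that the case $\gamma=\beta_i$ can be removed by fixing at most six edges. This gives an exact formula for $opt$ when $opt\ge25$ (Theorem 2), and a strongly polynomial algorithm for Problem 1 for all $k_1,k_2\ge2$ (Theorem 3).

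Section 2 describes the splittings of one network when at most four edges remain to be added. Section 3 compares two networks and proves Theorem 1. Section 4 gives the formula and the algorithm, and shows that the problem for three networks is NP-hard.

## 2 Splitting in One Network

### 2.1 Tight sets and squares

Fix $k\ge2$. When $k$ is odd, put $\kappa=(k-1)/2\ge1$.

A *state* consists of a network $G$ and an even number $M$ of *stubs*. Each stub sits at a vertex, and stands for one end of a future edge. Write $f=f_G$, and let $t(X)$ be the number of stubs in $X$. We require

$$\sigma(X):=f(X)+t(X)-k\ge0\qquad\text{for all }\emptyset\neq X\subsetneq V.$$

Such a set $X$ is *tight* if $\sigma(X)=0$, and *dangerous* if $\sigma(X)\le1$. Counting edges gives

$$\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y)+2f(X-Y,Y-X),\tag{1}$$

$$\sigma(X)+\sigma(Y)=\sigma(X-Y)+\sigma(Y-X)+2t(X\cap Y)+2f(X\cap Y,V-(X\cup Y)),\tag{2}$$

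$$\sigma(X\cup Y)=\sigma(X)+\sigma(Y)+k-2f(X,Y)\quad\text{if }X\cap Y=\emptyset,\tag{3}$$

$$\sigma(V-X)=\sigma(X)+M-2t(X).\tag{4}$$

By (4), a dangerous set contains at most $M/2$ stubs.

To *split* a pair of stubs is to replace them by an edge between their vertices. This lowers $\sigma(X)$ by 2 if $X$ contains both stubs, and leaves it unchanged otherwise. The pair is *blocked* if a dangerous set contains both stubs. Otherwise it is *admissible*, and splitting it yields a state. A *later* state is one obtained by zero or more such splittings. Tight sets stay tight, and blocked pairs stay blocked, in later states.

A *solution* is a perfect matching of the stubs whose edges make $G$ $k$-edge-connected. Equivalently, each nonempty $X\subsetneq V$ contains at most $\sigma(X)/2$ of its pairs.

**Lemma 1** [10] *Every state has a solution.* □

The next three lemmas follow the standard analysis of dangerous sets in [1, 6, 8].

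**Lemma 2**

(i) *If a tight set and a dangerous set share a stub, then one contains the other.*

(ii) *If $k$ is odd, then no two tight sets cross.*

(iii) *Let $X,Y$ be distinct maximal dangerous sets that share a stub. Then $k$ is odd, $X$ and $Y$ cross, $t(X\cap Y)=1$ and $\sigma(X\cup Y)=2$. The sets $X-Y$, $X\cap Y$, $Y-X$ are tight, and $f(X-Y,Y-X)=0$. The set $X\cap Y$ sends $\kappa$ edges to each of $X-Y$ and $Y-X$, and none elsewhere.*

(iv) *Each stub lies in at most two maximal dangerous sets.*

**Proof:** (i) is immediate from (2).

(ii) If tight sets $X,Y$ cross, then $X\cap Y$ and $X-Y$ are tight by (1) and (2). Then $\sigma(X)$ is odd by (3), a contradiction.

(iii) We have $t(X\cup Y)<M$, so $X$ and $Y$ cross. By (2), $\sigma(X)=\sigma(Y)=t(X\cap Y)=1$, both differences are tight, and no edge joins $X\cap Y$ to $V-(X\cup Y)$. Maximality gives $\sigma(X\cup Y)\ge2$. The other assertions now follow from (1) and (3).

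(iv) Suppose that three such sets $X,Y,Z$ share a stub. By (i) and (iii), the intersection of any two lies in the third, so all pairwise intersections equal one set $C$. By (iii), $C$ sends $\kappa$ edges to $Z-C$, but none outside $X\cup Y$. This is impossible. □

For odd $k$, a *square* is a cyclically ordered partition $(A_1,A_2,A_3,A_4)$ of $V$ into tight sets with $f(A_1,A_3)=f(A_2,A_4)=0$. A state without a square is *square-free*. For even $k$, every state is square-free by convention.

If $X=A_1\cup A_2$ and $Y=A_2\cup A_3$ for any partition into four nonempty sets, then

$$2(2k-f(X)-f(Y))=M-\sum_j\sigma(A_j)-2f(A_1,A_3)-2f(A_2,A_4).\tag{5}$$

Hence $2k-f(X)-f(Y)\le M/2$ for all crossing $X,Y$. For odd $k$, equality is attained exactly when there is a square.

In a square, $x_j:=\kappa-f(A_j,A_{j+1})\ge0$ by (3), and

$$t(A_j)=1+x_{j-1}+x_j,\qquad M=4+2\sum_jx_j.\tag{6}$$

In particular $1\le t(A_j)<M/2$.

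**Lemma 3**

(i) *Let $k$ be odd, and let $V$ be partitioned into four tight sets, each with fewer than $M/2$ stubs. Then every tight set lies in one part.*

(ii) *A square of a state and a square of a later state have the same parts.*

(iii) *A stub that is blocked with at least $M/2$ others is the only stub in some part of a square.*

**Proof:** (i) A tight set crosses no part. If it lies in no part, then it is a union of two parts or contains three parts. A union of two parts has odd $\sigma$ by (3). Three parts contain more than $M/2$ stubs.

(ii) The parts of the first square are tight in the later state. Apply (i).

(iii) The stub lies in exactly two maximal dangerous sets $X,Y$, and $t(X\cup Y)\ge M/2+1$. By Lemma 2(iii) and (4), $V-(X\cup Y)$ is tight. It completes $X-Y$, $X\cap Y$, $Y-X$ to a square. □

**Lemma 4** *Let $N$ be a perfect matching of the stubs, and let $B_1,\dots,B_r$ be disjoint tight sets containing no pair of $N$. If $N$ is not a solution, then $G+N$ has a cut of value less than $k$ that divides no $B_j$. Consequently, exchanging two stubs of a tight set maps solutions to solutions.*

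**Proof:** In $G+N$, every nonempty subset of $B_j$ has cut value at least $k$, and $B_j$ has value $k$. Suppose that a set $Z$ of value less than $k$ divides $B_j$. Then $V-Z\not\subseteq B_j$, and by submodularity $Z\cup B_j$ also has value less than $k$. Repeat this for each $j$. The last assertion holds because the exchange does not affect the cuts that leave the tight set undivided. □

### 2.2 States with six stubs

The *blocking graph* $\Gamma$ of a state has the stubs as vertices and the blocked pairs as edges. Call a graph on six vertices *plain* if it is of one of the following kinds:

* a graph whose components have at most three vertices;
* a path on four vertices together with a disjoint edge;
* a hexagon.

A plain graph has maximum degree at most 2 and has no 4-cycle.

**Lemma 5** *Let $M=6$. The solutions are exactly the perfect matchings that avoid $\Gamma$. Moreover:*

(i) *A square can be written as $(T,X,Y,W)$, with stub sets $\{p,p'\},\{x\},\{y\},\{q,q'\}$, where*

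$$f(T,X)=f(X,Y)=f(Y,W)=\kappa,\qquad f(W,T)=\kappa-1.$$

*The solutions are the four matchings that pair $x$ into $W$ and $y$ into $T$. The graph $\Gamma$ consists of the triangles $pp'x$, $qq'y$ and the edge $xy$.*

(ii) *If the state is square-free, then $\Gamma$ is plain. For any path $a,b,c,d$ in $\Gamma$, there are disjoint tight sets $A,B,C,D$, each containing just the corresponding stub, with $f(A,B)=f(B,C)=f(C,D)=\kappa$.*

**Proof:** A matching that is not a solution has a violated cut, one side of which contains at most three stubs. This side contains exactly one pair, so it is dangerous. This proves the first assertion.

(i) The form of the square follows from (6). The sets $T\cup X$, $X\cup Y$ and $Y\cup W$ are dangerous by (3). So only the four stated matchings can be solutions. By Lemmas 1 and 4, all four are.

(ii) By Lemma 3(iii), $\Gamma$ has maximum degree at most 2. So we may assume that it has a path $a,b,c,d$. Take maximal dangerous sets $X,Y,Z$ containing $ab$, $bc$, $cd$, respectively. By the degree bound, they contain no further stubs.

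The sets $A=X-Y$, $B=X\cap Y$, $C=Y\cap Z$ and $D=Z-Y$ are tight by Lemma 2(iii), and disjoint by Lemma 2(ii). The tight set $Y-X$ lies in $Z$ by Lemma 2(i), so it equals $C$. Similarly $Y-Z=B$. Lemma 2(iii) now gives the stated numbers of edges, and shows that no other edges leave $B$ or $C$.

Let $A_0$ be the rest of $V$. Since $f(A)=f(D)=2\kappa$, we get $\sigma(A_0)=1-2f(A,D)$. Thus $f(A,D)=0$, and the two stubs $x,y$ of $A_0$ are blocked.

Each of $A,B,C,D$ is the largest tight set containing its stub. Indeed, a tight set containing $b$ lies in $X\cap Y$. A tight set containing $a$ lies in $X$, and can neither contain nor cross $B$. The cases of $c$ and $d$ are symmetric.

If $ad$ were blocked, the path $b,c,d,a$ would therefore give $f(D,A)=\kappa$, a contradiction. So any further edge of $\Gamma$ may be assumed to be $dx$. Then the path $b,c,d,x$ shows that $ay$ is blocked, and $\Gamma$ is a hexagon. □

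### 2.3 States with eight stubs

Label eight stubs $p,p',w_1,w_2,w_3,w_4,q,q'$, and put

$$P=\{p,p'\},\quad Q=\{q,q'\},\quad L=P\cup\{w_1,w_2\},\quad R=Q\cup\{w_3,w_4\}.$$

The *path family* $\mathcal H$ of this labelling consists of the following perfect matchings.

* **Type I:** the 16 matchings between $L$ and $R$ that contain neither $w_2w_3$ nor both of $w_1w_3$, $w_2w_4$.
* **Type II:** the 8 matchings that pair $w_2$ into $P$, pair $w_3$ into $Q$, and match the rest of $L$ with the rest of $R$.

The name comes from the path on six vertices, whose solutions for $k=3$ are these matchings. The family is invariant under exchanging $p$ with $p'$, under exchanging $q$ with $q'$, and under the *reversal* $P\leftrightarrow Q$, $w_j\leftrightarrow w_{5-j}$.

For a pair $e$, let $\mathcal H/e$ be the set of matchings of the other six stubs that complete $e$ to a member of $\mathcal H$. Up to the above symmetries, the following table lists all pairs that occur in $\mathcal H$.

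| $e$ | $\mathcal H/e$ consists of the perfect matchings |
|---|---|
| $pw_3$ | avoiding the triangles $p'w_1w_2$ and $qq'w_4$ |
| $pw_4$ | avoiding the path $p',w_1,w_2,w_3$ and the edge $qq'$ |
| $w_1w_4$ | avoiding $pp'$, $qq'$ and $w_2w_3$ |
| $pq$ | avoiding the hexagon $p',w_1,w_2,w_3,w_4,q'$ |
| $pw_2$ or $w_1w_3$ | of a $K_{3,3}$ with one edge deleted |

Eight members of $\mathcal H$ contain no $P$–$Q$ pair. They pair $w_4$ and one of $w_2,w_3$ into $P$, and the other two $w_j$ into $Q$.

Call a state with eight stubs *critical* if it is square-free, but splitting some admissible pair creates a square.

**Lemma 6** *For a critical state, one of the following holds.*

(a) *Its solutions include a path family.*

(b) *We have $k=3$, and there are three stubs $y,q,q'$ and a set $D$ of four other stubs with the following property. For each $a\in D$ there is a perfect matching $\Gamma_a\ni qq'$ of the stubs other than $y,a$, such that $ya$ together with any perfect matching of those stubs that avoids $\Gamma_a$ is a solution.*

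**Proof:** Let splitting $h$ create a square $(T,X,Y,W)$ as in Lemma 5(i). Since the state is square-free, $h$ lies inside one part $A$. Before the splitting, $\sigma(A)=2$ and the other three parts are tight. We first prove a test.

(∗) *Let $N$ be a perfect matching with no pair inside a part, such that in $G+N$ each tight part has at most $\kappa+1$ edges to $A$. If $N$ is not a solution, then some tight $U\subseteq A$ and some tight part $B$ are joined by $\kappa+1$ edges of $G+N$.*

By Lemma 4, some violated cut divides no tight part. Take the side that contains at most one tight part. This side does not lie inside a part, so it is $U\cup B$ with $\emptyset\ne U\subseteq A$. Its value in $G+N$ is $2k+\sigma(U)-2f_{G+N}(U,B)$, which is less than $k$. This gives (∗).

By symmetry, $A=X$ or $A=T$.

**Case 1: $A=X$.** Let $P$, $Q$ and $\{w_4\}$ be the stub sets of $T$, $W$ and $Y$. By Lemma 5(i), $h$, $pq$ and $p'w_4$ lie in one solution. Splitting $pq$ and $h$ gives a square with part $A$. By Lemma 3(ii), splitting only $pq$ therefore gives a square-free state.

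The blocking graph $\Gamma$ of that state is plain. It contains the path $p',q',w_4$, and contains neither $p'w_4$ nor $h$. Hence the stubs of $A$ can be named $w_1,w_2,w_3$ so that $\Gamma$ lies in the hexagon $p',w_1,w_2,w_3,w_4,q'$. By the table and Lemma 4, all members of $\mathcal H$ with a $P$–$Q$ pair are solutions.

Any other member $N$ pairs $w_4$ and some $z\in\{w_2,w_3\}$ into $T$. Suppose that $N$ is not a solution, and apply (∗). The choice $B=Y$ is impossible, as only $\kappa$ edges join $A$ and $Y$. If $B=T$, then $z\in U$ and $f(U,T)=\kappa$. So $zp'$ is blocked, contrary to the labelling.

Thus $B=W$. Then $\kappa=1$, and $U$ contains both stubs paired into $W$. Since $w_1w_3$ is not blocked, $z=w_3$.

Consequently, either (a) holds, or $k=3$, the stubs $w_1,w_2$ lie in one tight set, and only members with $z=w_3$ fail. In the latter case we verify (b) for $y=w_4$ and $D=\{p,p',w_1,w_2\}$. By Lemma 4, it suffices to treat $a=w_1$ and $a=p$.

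For $a=w_1$, take $\Gamma_a=\{pp',qq',w_2w_3\}$ and use the table. For $a=p$, take $\Gamma_a=\{p'w_3,w_1w_2,qq'\}$. Up to exchanging $q,q'$ and exchanging $w_1,w_2$, the matchings avoiding it are $\{p'q,w_2q',w_1w_3\}$ and $\{p'w_2,w_1q,w_3q'\}$. Together with $pw_4$, both have been shown to be solutions.

**Case 2: $A=T$.** Let $\{w_3\}$, $\{w_4\}$ and $Q$ be the stub sets of $X$, $Y$ and $W$. By Lemma 3(iii), each stub is blocked with at most three others. The stub $w_4$ is blocked with $w_3,q,q'$, so a maximal dangerous set containing $w_3,w_4$ has no stub of $A$.

At most one other maximal dangerous set $Z$ contains $w_3$. It does not contain $A$, as $h$ is admissible. So (2) gives $t(Z\cap A)\le1$. Hence $w_3$ is blocked with at most one stub of $A$.

We choose a stub $w_2$ of $A$ that has two admissible partners in $A$, as follows.

* If $w_3$ is blocked with a stub of $A$, let $w_2$ be that stub. Suppose that $w_2$ were blocked with two stubs of $A$. They would lie in its other maximal dangerous set $Z'$. Then $\sigma(Z\cup Z')=2$, and $Z\cup Z'$ contains $w_3$ and exactly three stubs of $A$. This contradicts (2) for $Z\cup Z'$ and $A$.
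* Otherwise, split the admissible pair $w_3q$ and apply Lemma 5. It shows that the blocked pairs in $A$ include no 4-cycle. So some stub $w_2$ of $A$ is blocked with at most one other stub of $A$.

Let $p,p'$ be two admissible partners of $w_2$ in $A$, and let $w_1$ be the fourth stub of $A$. Splitting $pw_2$ or $p'w_2$ creates a square. By Lemma 5(i), all matchings of type II are solutions.

Suppose that a matching of type I is not a solution, and apply (∗). The choice $B=Y$ is impossible. If $B=X$, then $w_3$ is blocked with its partner, which is not $w_2$. This is also impossible.

So $B=W$, $f(U,W)=\kappa-1$ and $t(U)\ge2$. Then $\sigma(U\cup W)=3$, and (2) for $U\cup W$ and $A$ gives $t(U)=2$. The set $A'=(A-U)\cup X$ has three stubs and $\sigma(A')=2$. It contains an admissible pair through $w_3$. Splitting this pair creates the square $(U,A',Y,W)$, and Case 1 applies. □

## 3 Splitting in Two Networks

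We now consider two states on the same stubs, with targets $k_1$ and $k_2$.

### 3.1 Common solutions on six and eight stubs

**Lemma 7** *Let $\Gamma_1,\Gamma_2$ be plain graphs on the same six vertices. If no perfect matching avoids both, then one of the following holds.*

(a) *One graph is a hexagon, and the other contains its three long diagonals.*

(b) *On some four vertices, the two graphs induce complementary paths with three edges.*

**Proof:** The complement of $\Gamma_1\cup\Gamma_2$ has no isolated vertex and no perfect matching. By Tutte's theorem, deleting some $j\le2$ vertices from it leaves at least $j+2$ odd components.

If $j=0$, then $\Gamma_1\cup\Gamma_2$ contains a $K_{3,3}$. One of the two graphs contains at least five of its edges. That graph must be a hexagon inside the $K_{3,3}$, and (a) follows.

If $j=2$, then $\Gamma_1\cup\Gamma_2$ contains a $K_4$. Each graph has at most three of its edges, and has an edge at each of its vertices. This gives (b).

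If $j=1$, let $z$ be the deleted vertex. Two of the components are single vertices $x,y$. Call the other vertices $a,b,c$, and assume that $xy,xa\in\Gamma_1$. If $ya\in\Gamma_1$, then $\Gamma_2$ contains the 4-cycle $x,b,y,c$. So we may assume that $yb\in\Gamma_1$. Then $\Gamma_1$ contains the path $a,x,y,b$, and hence the edge $cz$. The graph $\Gamma_2$ contains the path $b,x,c,y,a$. It is therefore a hexagon with long diagonals $by,xa,cz$, and (a) holds. □

**Lemma 8** *Any two path families on the same eight stubs have a common member.*

**Proof:** Mark the data of the second family with hats. Call $(L\cap\hat L,R\cap\hat R)$ and $(L\cap\hat R,R\cap\hat L)$ the *blocks*. A matching is *straight* if it matches the two sides of each block with each other. Equivalently, it is both an $L$–$R$ matching and an $\hat L$–$\hat R$ matching. Reversing $\hat{\mathcal H}$ interchanges the blocks.

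**Case 1: one block is empty.** Each family contains 16 of the 24 straight matchings, so they share one.

**Case 2: one block is a single pair $xy$.** If $xy=w_2w_3$, then all eight type II members of $\mathcal H$ are $\hat L$–$\hat R$ matchings. A given pair lies in at most four of them, and two given pairs lie together in at most two. So one of them has type I in $\hat{\mathcal H}$. The case $xy=\hat w_2\hat w_3$ is symmetric.

Otherwise $\mathcal H$ contains at least four of the six straight matchings, unless $xy$ is a $P$–$Q$ pair, in which case it contains three. The same holds for $\hat{\mathcal H}$. So we may assume that $xy$ is both a $P$–$Q$ pair and a $\hat P$–$\hat Q$ pair.

For each family, five of the nine pairs across the other block belong to the first three rows of the table. Choose a pair $e$ that does so for both families, and apply Lemma 7 to $\mathcal H/e$ and $\hat{\mathcal H}/e$. Neither graph is a hexagon. A four-vertex path in either graph contains exactly one of $x,y$, and has it as an end. Complementary paths have no common end. Hence there is a common member.

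**Case 3: both blocks have four stubs.** There are four straight matchings. If $w_2,w_3$ are in different blocks, then at most one straight matching is missing from $\mathcal H$. If they are in one block, other than $\{w_1,\dots,w_4\}$, then only the two containing $w_2w_3$ are missing. Up to interchanging the families, two situations remain:

(A) $\{w_1,\dots,w_4\}$ is a block;

(B) $w_2w_3$ and $\hat w_2\hat w_3$ lie in one block and share exactly one stub.

In both we may write

$$L\cap\hat R=\{w_2,x\},\quad R\cap\hat L=\{w_3,y\},\quad L\cap\hat L=\{a,b\},\quad R\cap\hat R=\{c,d\}.$$

Let $\mathcal N$ be the set of type II members of $\mathcal H$ that contain $xy$. It is nonempty, and its members are $\hat L$–$\hat R$ matchings.

In (A) we have $|\mathcal N|=4$. A pair other than $xy$ lies in at most two members of $\mathcal N$, and two such pairs lie together in at most one. So if $xy\notin\{\hat w_2\hat w_3,\hat w_1\hat w_3,\hat w_2\hat w_4\}$, then at most three members fail to have type I in $\hat{\mathcal H}$. If $xy$ is $\hat w_1\hat w_3$ or $\hat w_2\hat w_4$, then no member contains $\hat w_2\hat w_3$, and at most two fail. If $xy=\hat w_2\hat w_3$, we may assume that $a\in\hat P$ and $c\in\hat Q$. Then $\{ya,xc,w_2b,w_3d\}$ has type II in both families.

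In (B), after reversing both families if necessary, $\hat w_3=w_2$ and $\hat w_2=y$. No member of $\mathcal N$ contains $\hat w_2\hat w_3$. So we are done unless all members contain $\hat w_1w_2$. In that case $P\cap\{a,b\}=\{\hat w_1\}$, say $\hat w_1=a$. Then $b=w_1$ and $b\in\hat P$. We may assume that $c\in\hat Q$. Now $\{yb,w_2c,xw_3,ad\}$ has type I in $\mathcal H$ and type II in $\hat{\mathcal H}$. □

**Lemma 9** *Consider two square-free states on the same eight stubs. If the first is critical and $k_1\ge5$, then they have a common solution.*

**Proof:** By Lemma 6, the solutions of the first state include a path family $\mathcal H$.

Suppose first that the second state is critical. By Lemma 8, we may assume that it satisfies Lemma 6(b), with stubs $y,r,r'$ and a set $D$. Every stub has at least four partners in $\mathcal H$, so $ya$ occurs in $\mathcal H$ for some $a\in D$.

If $ya$ is not a $P$–$Q$ pair, then some member of $\mathcal H/ya$ avoids $\Gamma_a$. For the first three rows of the table this follows from Lemma 7, and for the last row from Hall's theorem. So we may assume that $y=p$ and that $D$ misses $w_2,w_3,w_4$. Then $D=\{p',w_1,q,q'\}$ and $r,r'\in\{w_2,w_3,w_4\}$. Thus $rr'$ is not a long diagonal of the hexagon for $\mathcal H/pq$. Lemma 7 gives a common solution with $a=q$.

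Now suppose that the second state is not critical, and that there is no common solution. The words "admissible" and "blocked" will refer to the second state. Splitting any admissible pair $e$ gives a plain blocking graph $\Gamma_e$. We compare it with $\mathcal H/e$ by Lemma 7.

* The pair $pw_3$ is blocked, since two disjoint triangles occur in neither outcome of Lemma 7. By symmetry, both edges of each of the paths $p,w_3,p'$ and $q,w_2,q'$ are blocked.
* The pair $e=w_1w_4$ is blocked. Otherwise $\Gamma_e$ would be a hexagon with long diagonal $pp'$, although $p$ and $p'$ have a common neighbour.
* The pair $e=pw_4$ is blocked. Otherwise outcome (a) would make $qq'$ a long diagonal of $\Gamma_e$, and outcome (b) would give $w_2$ the third neighbour $p'$. By symmetry, $p'w_4$, $qw_1$ and $q'w_1$ are blocked.

Now $w_1$ is blocked with $q,q',w_4$. So $e=w_1w_2$ is admissible by Lemma 3(iii). But $\Gamma_e$ contains the 4-cycle $p,w_3,p',w_4$, a contradiction. □

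### 3.2 The splitting theorem

**Lemma 10** [8] *If $M\ge6$, then some pair is admissible in both states.*

**Proof:** By (6), at most two parts of a square contain a single stub. By Lemma 3, each state therefore has at most two stubs that are blocked with $M/2$ or more others. Any stub outside these at most four is blocked with at most $M-2$ others in the two states together. □

Thus we can split in both networks until four stubs remain. We finish by undoing some splittings, a device also used in [1, 2].

**Theorem 1** *Let $k_1,k_2\ge2$, and let $t$ be a cover with $t(V)=2\gamma$, where $\gamma\ge19$ is an integer and $\gamma>\max\{\beta_1,\beta_2\}$. Then $t$ is the degree vector of a common augmentation. Moreover, after any $\gamma-2$ successive splittings that are admissible in both networks, such an augmentation is obtained by undoing at most two of them and matching the free stubs suitably.*

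**Proof:** Place $t(v)$ stubs at each vertex $v$. By (5), both initial states are square-free.

Let $F$ be the set of the $\gamma-2$ split pairs, which we also regard as edges. For $K\subseteq F$, let $[K]_i$ be the state of network $i$ obtained by splitting only $F-K$. Assume that $[K]_1$ and $[K]_2$ have no common solution whenever $|K|\le2$. We show that $|F|\le16$, contrary to $\gamma\ge19$.

Suppose that $[K]_i$ has a square. An edge $g\in F-K$ is *inner* if it lies inside a part. Otherwise it joins consecutive parts, and we call it a *side edge*. We use three facts.

* If $g$ is a side edge, then the square is also a square of $[K+g]_i$.
* There is an inner edge, since otherwise the initial state would have a square.
* If $g$ is inner, then $[K']_i$ is square-free for every $K'\supseteq K+g$, by Lemma 3(ii).

**Claim 1.** *A square of $[\emptyset]_i$ has at most four side edges.*

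Suppose that a square of $[\emptyset]_1$ has five side edges. By (6), exactly $2(k_1-1)$ edges join different parts, so $k_1\ge5$. Let $h$ be an inner edge. For each of the five side edges $g$, the state $[g,h]_1$ is critical. By Lemma 9, $[g,h]_2$ has a square.

Assume first that $[h]_2$ has a square. None of the five edges is inner for it, so all are side edges, and $k_2\ge5$. Let $h'$ be an inner edge of this square. Then $[h,h']_2$ is critical, and $[h,h']_1$ is square-free. This contradicts Lemma 9 with the networks interchanged.

So $[h]_2$ is square-free, as is $[h]_1$. In either outcome of Lemma 7, neither graph contains a triangle. Hence each tight set of $[h]_2$ has at most two stubs.

The parts of a square of $[g,h]_2$ are tight in $[h]_2$. By Lemma 3(i), they do not depend on $g$. Since $[h]_2$ is square-free, $g$ joins two opposite parts. Thus, in $[h]_2$, $g$ is the only edge between two of the parts, and no edge joins the other two. Four parts can be paired up in only three ways, so there are at most three such edges $g$. This contradiction proves Claim 1.

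We next account for the other edges. We call $g=uv\in F$ a *chord* of network $i$ with *label* $(a,b,c)$ in either of the following situations. Here $a,b,c$ are among the four stubs of $[\emptyset]_i$.

1. The state $[g]_i$ is square-free, and its blocking graph contains the path $a,u,b,c$.
2. The state $[g]_i$ has a square $(T,X,Y,W)$ as in Lemma 5(i), with $a\in T$, $u\in X$, $b\in Y$ and $v,c\in W$.

**Claim 2.** *For every $g\in F$ there is an $i$ such that $g$ is a chord of network $i$ or a side edge of a square of $[\emptyset]_i$.*

Suppose that some $[g]_i$ has a square. By Lemma 5(i), $g$ joins either $T$ and $W$, or two opposite parts. In the first case it is a side edge in $[\emptyset]_i$, and in the second it is a chord.

Otherwise apply Lemma 7 to $[g]_1$ and $[g]_2$. Suppose that one blocking graph is a hexagon. Then $u$ and $v$ are not adjacent in it, and one of the two directions gives a path $a,u,b,c$ that misses $v$.

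Finally, suppose that the graphs induce complementary paths on four stubs. Every pair of these four stubs is blocked in some network, and so is the pair of the other two. Hence exactly one end $u$ of $g$ is among the four. It is an interior vertex of one of the two paths. This proves Claim 2.

**Claim 3.** *Distinct chords of one network have no label in common.*

We work in $[\emptyset]_i$, and write $k=k_i=2\kappa+1$. By Lemma 5, a chord $g$ with label $(a,b,c)$ yields disjoint tight sets $A,U,B,C$ with these properties:

* $a\in A$, the set $U$ has no stub, and $b,c$ are the only stubs of $B,C$, respectively;
* the edges leaving $B$ are $\kappa$ edges to $U$ and $\kappa$ edges to $C$;
* the edges leaving $U$ are $\kappa$ edges to $A$, $\kappa$ edges to $B$, and $g$, which has no end in $A\cup B$.

Let $g'$ have the same label, with sets $A',U',B',C'$. The sets $B\cup C$ and $B\cup U$ are dangerous. Lemma 2(i) gives first $B'\subseteq B\cup C$, and then $B'\subseteq B\cup U$. So $B'\subseteq B$, and $B'=B$ by symmetry. Likewise $C'\subseteq B\cup C$, which gives $C'=C$.

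The remaining $\kappa$ edges leaving $B$ end in $U\cap U'$. By Lemma 2(ii), we may assume that $U\subseteq U'$. The same lemma then shows that $A\cap U'=\emptyset$. So $2\kappa$ of the $2\kappa+1$ edges leaving $U'$ start in $U$.

If $U\ne U'$, then at most two edges leave the stubless set $U'-U$, which is impossible as $k\ge3$. Hence $U=U'$. By Lemma 2(i) and symmetry, we may now assume that $A\subseteq A'$. Then $g'$ leaves $U$ and has no end in $A\cup B$. So $g'=g$, and Claim 3 follows.

It remains to count. For a label $(a,b,c)$, the pair $bc$ is blocked in $[\emptyset]_i$. The pair $ac$ is admissible there: if $d$ is the fourth stub, then $\{uv,ac,bd\}$ avoids the blocking graph of $[g]_i$.

Suppose that $[\emptyset]_i$ is square-free. Each $c$ is blocked with at most one $b$, which leaves two choices for $a$. So network $i$ has at most eight chords.

Suppose that $[\emptyset]_i$ has a square. By Lemma 3(ii) and (6), this square is unique, and exactly the consecutive stubs are blocked. Each $c$ allows two choices of $b$ and one of $a$, so again there are at most eight labels. Situation 2 cannot occur, because $X$ would be a part without a stub.

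In situation 1, the pair $ab$ is blocked in $[\emptyset]_i$, so $\{uv,ab,cd\}$ is not a solution of $[g]_i$. As $uv$ and $ab$ are admissible in $[g]_i$, the pair $cd$ is blocked there. The blocking graph of $[g]_i$ is therefore the hexagon $a,u,b,c,d,v$, and $g$ has the second label $(a,d,c)$. So there are at most four chords, and at most four side edges by Claim 1.

Each network thus accounts for at most eight edges, and $|F|\le16$ by Claim 2. □

The inequality obtained from (5) does not use the parity of $M$, so $\alpha\ge2\beta_i$ always holds. Applying Theorem 1 to a minimum cover, increased by one unit if $\alpha$ is odd, gives the following.

**Corollary 1** *Let $k_1,k_2\ge2$ and $\alpha\ge37$. If $\alpha\notin\{2\beta_1,2\beta_2\}$, in particular if $\alpha$ is odd, then $opt=\lceil\alpha/2\rceil$.* □

## 4 Optimal Common Augmentation

### 4.1 A formula for the optimum

For an edge multiset $F_0$, let $\alpha(F_0)$ and $\beta_i(F_0)$ denote $\alpha$ and $\beta_i$ for the networks $G_1+F_0$ and $G_2+F_0$. Put

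$$\gamma(F_0)=\max\{19,\ \beta_1(F_0)+1,\ \beta_2(F_0)+1\}.$$

**Lemma 11** *Every common augmentation $F$ with $|F|\ge25$ contains a multiset $F_0$ with $|F_0|\le6$ and $|F-F_0|\ge\gamma(F_0)$.*

**Proof:** Start with $F_0=\emptyset$. Take the ends of the edges of $F-F_0$ as stubs for $G_1+F_0$ and $G_2+F_0$.

Suppose that the state of network $i$ has a square. In $G_i+F$ each part has cut value $k_i$, so $2k_i$ edges join different parts. By (3), at most $2(k_i-1)$ of them join consecutive parts. Hence some edge of $F-F_0$ joins opposite parts. Move this edge to $F_0$, and repeat.

By Lemma 3(ii), all squares met in network $i$ have the same parts. There are three ways to pair them up as opposite parts, and each step for network $i$ excludes one of these permanently. After at most six steps, both states are square-free. Then $|F-F_0|>\beta_i(F_0)$ by (5), and $|F-F_0|\ge19$. □

**Theorem 2** *If $k_1,k_2\ge2$ and $opt\ge25$, then*

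$$opt=\min_{|F_0|\le6}\Big(|F_0|+\max\{\lceil\alpha(F_0)/2\rceil,\ \gamma(F_0)\}\Big).$$

**Proof:** A cover remains a cover when it is increased. So, by Theorem 1, each term on the right is the size of a common augmentation. Lemma 11, applied to an optimal $F$, gives a term that is at most $opt$. □

### 4.2 An algorithm for Problem 1

We use the laminar description of Nagamochi and Ibaraki, specialized to cut functions.

**Lemma 12** [12] *For a network $G$ and a target $k$, one can find in strongly polynomial time a laminar family $\mathcal X$ of nonempty proper subsets of $V$ with the following property. A vector $t\ge0$ satisfies $t(X)\ge k-f_G(X)$ for all $\emptyset\ne X\subsetneq V$ if and only if it does so for all $X\in\mathcal X$.* □

The extreme sets of $G$ form such a family, and can be computed as in [11].

**Algorithm COMMON**

Input: Networks $G_1,G_2$, targets $k_1,k_2\ge2$, costs $\omega\ge0$ and bounds $d$.

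Output: An optimal solution of Problem 1, if one exists.

1. Record every feasible $F$ with $|F|\le24$.
2. For each $F_0$ with $|F_0|\le6$ and $\deg_{F_0}\le d$, execute steps 3–5.
3. Find a cover $t$ for $G_1+F_0$ and $G_2+F_0$ that minimizes $\sum_v\omega(v)t(v)$, subject to $t\le d-\deg_{F_0}$, $t(V)\ge2\gamma(F_0)$ and $t(V)$ even. If there is none, go to the next $F_0$.
4. Place $t(v)$ stubs at each $v$, and split pairs admissible in both networks until four stubs remain.
5. Try all ways to undo at most two splittings and match the free stubs. Record a common solution together with $F_0$.
6. Output a cheapest recorded multiset without its loops. If nothing was recorded, report infeasibility.

**Theorem 3** *For two networks with nonnegative integer weights, targets $k_1,k_2\ge2$ and costs $\omega\ge0$, algorithm* COMMON *solves Problem 1 in strongly polynomial time.*

**Proof:** Step 4 can be carried out by Lemma 10, and step 5 succeeds by Theorem 1. All recorded multisets are feasible.

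Let $F$ be optimal. If $|F|\le24$, it is recorded in step 1. Otherwise take $F_0$ from Lemma 11. The degree vector of $F-F_0$ is feasible in step 3, so the multiset recorded for this $F_0$ costs no more than $F$.

We now bound the running time. There are polynomially many choices in steps 1 and 2.

To compute $\beta_i(F_0)$, try all quadruples $u_1,\dots,u_4$ of distinct vertices. For each, find a minimum cut between $\{u_1,u_2\}$ and $\{u_3,u_4\}$, and one between $\{u_2,u_3\}$ and $\{u_1,u_4\}$.

Without its parity condition, step 3 is a minimum cost circulation problem with $O(n)$ arcs, as in [12]. Represent the two laminar families of Lemma 12 by trees with root $V$ and the vertices as leaves. Direct the first tree away from its root and the second towards its root. Join the two leaves for $v$ by an arc carrying $t(v)$, and join the roots by a return arc carrying $t(V)$. All constraints become integer bounds on arcs. So an integral optimum is found in strongly polynomial time [13].

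The minimum cost is a convex function of the prescribed value of $t(V)$. If the optimum found has odd sum $M$, it therefore suffices to solve the problem again with $t(V)=M-1$ and with $t(V)=M+1$.

In step 4, treat each pair $\{u,v\}$ of vertices once, allowing $u=v$. Split as many copies of it as possible while keeping at least four stubs. This number is determined by the available stubs and by the minimum of $\lfloor\sigma(X)/2\rfloor$ over both networks and all $X\subsetneq V$ containing $u,v$. It takes $O(n)$ minimum cut computations. Since $\sigma$ never increases, Lemma 10 shows that exactly four stubs remain after one pass.

The split edges belong to $O(n^2)$ vertex pairs. So step 5 tests the edge-connectivity of $O(n^4)$ candidates. □

### 4.3 Three networks

**Theorem 4** *Finding a smallest common augmentation of three networks is NP-hard, even if all targets equal 2.*

**Proof:** We reduce from 3-dimensional matching [9]. Let each ground set have $m$ elements. We may assume that $m$ is even and that each element lies in some triple.

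Let $V$ consist of the triples and one more vertex $z$. For $i=1,2,3$, divide the triples into $m$ classes by their $i$-th coordinate. In $G_i$, join any two triples of a class by an edge of weight 2. Also join one triple of each class to $z$ by an edge of weight 1.

Each class must contain an end of a new edge. So the $m$ ends of a common augmentation with $m/2$ edges form a perfect 3-dimensional matching. Conversely, pair up the triples of such a matching arbitrarily. Then every edge at $z$ lies on a cycle, and all three networks are 2-edge-connected. □

## 5 Conclusion

We have shown that the two laminar degree polyhedra capture the simultaneous augmentation problem up to one parity phenomenon. For targets at least 2, every cover of even sum at least 38 is realizable when neither network has a square, and fixing at most six edges of a solution removes all squares. This gives an exact strongly polynomial algorithm for two networks, whereas the problem for three is NP-hard.

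We have not optimized the running time, which is dominated by the enumeration of small solutions. The best possible threshold in Theorem 1 lies between 4 and 19, and lowering it would lower the exponent. Our proof counts edges between parts, so it does not cover two arbitrary submodular and posi-modular systems given by value oracles. That case is left open.
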